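# The Size of the Convex Hull of an All-Different System

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor in the exponent, how large a linear program must be in the worst case to imply every finite-domain cut for a system of $q$ all-different constraints on $n$ variables with a common domain of $n$ values. For $q\ge 12$ and $n\ge 8^q$ the answer is $n^{\Theta(2^q)}$, whatever numbers serve as domain values. If the constraints overlap according to a prescribed connected graph of bounded degree, such as a path or a cycle, the answer is $n^{\Theta(q)}$ for large $q$ and $n\ge q^4$. Any fixed number of constraints therefore has a convex hull formulation of polynomial size, whereas the 0-1 model can require size $2^{\Omega(n)}$ for two constraints. The domain values matter once a small error is allowed. For values $0,\dots,n-1$ and fixed $q$ and $\epsilon$, a formulation of size $O(n\log n)$ implies all cuts $ax\ge\beta$ with $a\ge0$ to within a factor $1+\epsilon$. For a rapidly growing domain, large $q$, $n\ge8^q$, and $\epsilon=2^{-q}$, the lower bound $n^{\Omega(2^q)}$ persists.

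## 1 Introduction

A graph coloring problem can be written with one variable $x_i$ for the color of each vertex and one all-different constraint for each clique in a cover of the edges. It can also be written with 0-1 variables that indicate which color each vertex receives. Bergman and Hooker [3] proposed the first model as a source of cutting planes, which they called *finite-domain cuts*. They found facet-defining cuts for cycles, webs, paths, and intersecting systems.

Their work raises three questions. Can the catalogue of cuts be completed, at least for simple structures? Is the finite-domain model inherently more economical than the 0-1 model, as their experiments suggest? And how does the choice of numbers to represent the colors affect the polytope?

We answer these questions in terms of the size of the smallest linear program, auxiliary variables permitted, that implies all finite-domain cuts at once. There are five main findings for $q$ constraints on $n$ variables with $n$ available colors. The first four hold for every choice of domain values.

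- *A complete formulation* of size $n^{O(2^q)}$ exists for every system. It includes all cuts that bound the largest color value (Theorem 2).

- *The 0-1 model* has no comparable formulation. Its convex hull can require size $2^{\Omega(n)}$ when $q=2$ (Theorem 3).

- *Intersecting systems* show that the doubly exponential dependence on $q$ is unavoidable. Some require size $n^{\Omega(2^q)}$ whenever $q\ge12$ and $n\ge8^q$ (Theorem 6).

- *Paths, cycles, and all other connected overlap patterns of bounded degree* have worst-case size $n^{\Theta(q)}$, for large $q$ and $n\ge q^4$ (Theorem 10). Tree structure, which makes so many constraint problems easy, does not lead to a compact formulation here. Linear optimization is NP-hard already on paths.

- *The domain values* matter for approximation. For $0,\dots,n-1$ and fixed $q$ and $\epsilon$, size $O(n\log n)$ suffices to imply all cuts with nonnegative coefficients to within a factor $1+\epsilon$ (Theorem 12). This is asymptotically smaller than the 0-1 model with no cuts at all. For a rapidly growing domain, large $q$, $n\ge8^q$, and $\epsilon=2^{-q}$, size $n^{\Omega(2^q)}$ is needed in the worst case (Theorem 13).

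The lower bounds are the main contribution. The difficulty is that a finite-domain polytope has no coordinates with which to forbid a particular color to a particular variable, as one does in 0-1 space. We show that tight inequalities can nonetheless force the variables to carry out a computation, in which the colors play the role of time and the numbers of variables already colored serve as memory.

After stating the problem and reviewing the literature, we derive the complete formulation and compare it with the 0-1 model. We then introduce the systems of equations to be simulated, and embed them first in intersecting systems and then in sparse overlap patterns. A section on domain values and some open questions close the paper.

## 2 The Problem

An *all-different system* consists of a set $V$ of $n\ge2$ variables and subsets $V_1,\dots,V_q$ that cover $V$. We refer to these subsets as constraints. Color $t$ is represented by the number $v_t$, where $0\le v_1<\dots<v_n$. The feasible solutions, or *colorings*, satisfy

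$$
\operatorname{alldiff}\{x_i : i\in V_u\},\quad u=1,\dots,q,\qquad x_i\in\{v_1,\dots,v_n\},\quad i\in V. \tag{1}
$$

The *standard domain* is $v_t=t-1$.

Let $P$ be the convex hull of the colorings. Let $P^z$ be the convex hull of the pairs $(x,z)$ in which $x$ is a coloring and $z\ge\max_i x_i$. The $x$-cuts and $z$-cuts of [3] are valid inequalities for $P$ and $P^z$. Let $P^{01}$ be the convex hull of the corresponding 0-1 vectors $y$, where $y_{it}=1$ when $x_i=v_t$.

The *extension complexity* $\operatorname{xc}(Q)$ of a polyhedron $Q$ is the least number of inequalities in a linear system whose solution set maps affinely onto $Q$. It cannot increase when we pass to a face or an affine image. In particular, lower bounds for $P$ apply to $P^z$.

Two variables have the same *type* if they belong to the same constraints. The *overlap graph* has a node for each constraint and an edge for each pair of constraints that share a variable. The paths and cycles of [3] have a path or a cycle as overlap graph. The number $h$ of types is less than $2^q$, and it is at most $2^\Delta q$ if the overlap graph has maximum degree $\Delta$. A system is *intersecting* [3] if some variable lies in all constraints and, for each $u$, some variable lies only in $V_u$ and some variable lies in all constraints except $V_u$.

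If $X$ is contained in a constraint, the inequality

$$
\sum_{i\in X}x_i\ \ge\ v_1+\dots+v_{|X|} \tag{2}
$$

is valid. It is tight for a coloring exactly when $X$ receives the colors $1,\dots,|X|$. We then say that $X$ is *packed*.

A system *realizes* a polytope $Z$ if $Z$ is an affine image of a face of the convex hull of its colorings, for every domain with at least as many values as there are variables. This property survives the addition of new variables to any of the constraints. Indeed, a coloring of the old variables extends by giving the new ones distinct unused colors, so the old convex hull is a projection of the new one.

## 3 Previous Work

The convex hull of one all-different constraint is described in [12, 22], and that of two constraints in [2]. Magos, Mourtos, and Appa [17] give a complete description for systems with an inclusion property. Further families of facets appear in [3, 16]. We know of no earlier bounds on extension complexity that are tight in terms of the number of constraints.

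Our exact upper bound combines known tools. Minimizing a nonnegative linear function over (1) with the standard domain amounts to scheduling unit tasks on dedicated processors. Brucker and Krämer [5] solve such problems by dynamic programming when the number of task types is fixed, and dynamic programs yield flow formulations [18]. Goemans [11] used sorting networks to formulate the permutahedron, and Kaibel and Pashkovich [13] generalized the method. The geometric rounding in Section 8 is familiar from approximation schemes for scheduling, such as [9].

Feasibility of two all-different constraints is NP-hard when each variable has its own list of values [15], and precoloring extension is NP-hard on unit interval graphs [19]. These problems correspond to faces of $P^{01}$. Such results do not transfer automatically to $P$, as Theorem 2 shows. With the standard domain, minimizing $ax$ over $P$ for $a\ge0$ is the weighted sum coloring problem. Its unweighted case is fixed-parameter tractable in the number of types [10].

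Our lower bounds start from exponential bounds for the correlation polytope [8, 14], the matching polytope [21], and shifted disjointness matrices [4]. Corollary 7, and no other result, uses a recent preprint of Pelleriti and Pokutta [20].

## 4 A Complete Formulation

### 4.1 The Finite-Domain Space

Call a vector *sorted* if its entries are nondecreasing within each type. For a set $S$ of vectors, let $\Pi(S)$ be the convex hull of all vectors obtained from members of $S$ by permuting entries within types. The following is the argument of [11, 13].

**Lemma 1** *If $S$ is a finite set of sorted vectors, then $\operatorname{xc}(\Pi(S))\le\operatorname{xc}(\operatorname{conv}S)+O(n\log n)$.*

*Proof.* Take a sorting network for each type, with $O(n\log n)$ comparators in all [1]. Let $x$ be the input and $s$ the output, and require $s\in\operatorname{conv}S$. For a comparator with inputs $a,b$ and outputs $a',b'$, require

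$$a+b=a'+b',\qquad a'\le a,\qquad a'\le b.$$

If $x$ is a permuted member of $S$, running the networks gives a solution. Conversely, in any solution $(a,b)$ is a convex combination of $(a',b')$ and $(b',a')$. The set $\Pi(S)$ is convex, contains $s$, and is invariant under permutations within types. Working backward through the comparators therefore gives $x\in\Pi(S)$. $\square$

**Theorem 2** *For any domain and any system with $h$ types, $P$ and $P^z$ have extension complexity at most*

$$n(2+2n/h)^h+O(n\log n).$$

*This is $n^{O(2^q)}$ in general, and $n^{O(2^\Delta q)}$ if the overlap graph has maximum degree $\Delta$.*

*Proof.* Let the types have sizes $n_1,\dots,n_h$. Call a set $I$ of types *compatible* if no two of its members lie in a common constraint.

Form a network with nodes $(t,N)$, where $0\le t\le n$ and $N$ is an integer vector with $0\le N_\tau\le n_\tau$. For each compatible $I$, possibly empty, draw an arc from $(t-1,N)$ to $(t,N+\mathbf 1_I)$ whenever both nodes exist. This arc gives color $t$ to variable number $N_\tau+1$ of each type $\tau\in I$.

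The paths from $(0,0)$ to $(n,(n_1,\dots,n_h))$ correspond to the sorted colorings, and the coloring is a linear function of the arc incidence vector of the path. The network is acyclic, so these incidence vectors are the vertices of its unit flow polytope. That polytope has one inequality per arc, and the number of arcs is at most

$$n2^h\prod_\tau(n_\tau+1)\le n(2+2n/h)^h.$$

Lemma 1 gives the bound for $P$.

The largest value in the coloring is $v_t$, where $t$ belongs to the unique arc of the path that has $I\neq\emptyset$ and reaches the count vector $(n_1,\dots,n_h)$. It is therefore also linear in the incidence vector. One more inequality, requiring $z$ to be at least this linear function of the flow, gives $P^z$, because the proof of Lemma 1 leaves $z$ unchanged. $\square$

For fixed $q$ and rational domain values, all $x$-cuts and $z$-cuts can thus be separated in polynomial time by linear programming.

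### 4.2 The 0-1 Space

Rothvoss [21] proved that the perfect matching polytope of $K_m$, for even $m$, has extension complexity $2^{\Omega(m)}$.

**Theorem 3** *For each even $m$, some system of two constraints on $n=5m$ variables has $\operatorname{xc}(P^{01})\ge2^{\Omega(n)}$.*

*Proof.* For $i=1,\dots,m$, put a variable $a_i$ in $V_1$ only, variables $b_i,b_i'$ in both constraints, and variables $d_i,d_i'$ in $V_2$ only. Name $4m$ of the colors $r_i,s_i,t_i,u_i$. Consider the face of $P^{01}$ on which every color $r_i$ and $s_i$ is used in $V_1$, and the variables are restricted to the lists

$$
a_i:\{r_i\}\cup\{s_j:j\ne i\},\qquad b_i:\{r_i,t_i\},\qquad b_i':\{s_i,u_i\},\qquad d_i:\{r_i,u_i\},\qquad d_i':\{s_i,t_i\}.
$$

Constraint $V_2$ leaves two possibilities for $(b_i,b_i',d_i,d_i')$. Call $i$ *closed* if this tuple is $(r_i,s_i,u_i,t_i)$, and *open* if it is $(t_i,u_i,r_i,s_i)$.

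If $i$ is open, then $a_i$ must take $r_i$, and exactly one $a_j$ takes $s_i$. If $j$ is closed, then $a_j$ must take $s_i$ for some open $i$. Closed indices are thus matched bijectively with open ones, and every perfect matching of $K_m$ arises in this way. The linear map with coordinates $y_{a_is_j}+y_{a_js_i}$ therefore takes the face onto the perfect matching polytope. $\square$

## 5 Binary Systems of Small Width

A *binary system* is a set of equations $A\xi=b$ in 0-1 variables $\xi_j$, where the data are integers and $A$ has no zero row or column. Its *norm* $\|A\|$ is the sum of the absolute values of the entries of $A$. Its *hull* is the convex hull of its solutions.

Row $e$ can be read as saying that exactly $c_e$ members of a list of $L_e$ *literals* are true. The list has $|A_{ej}|$ copies of $\xi_j$ or $1-\xi_j$, according to the sign of $A_{ej}$. Thus $\sum_eL_e=\|A\|$. We always assume $0\le c_e\le L_e$.

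The *span* of a row is the interval of columns from its first nonzero to its last. The *width* is the largest number of spans that contain one column. Since spans are intervals, the rows of a system of width at most $w$ can be divided into at most $w$ *tracks*, so that rows in the same track have disjoint spans.

The systems we need describe $k\ge2$ words $\omega_1,\dots,\omega_k$ of $\ell\ge1$ bits each. A *test* consists of two distinct indices $i,i'$ and a nonempty set of allowed values for $(\omega_i,\omega_{i'})$. The following encoding is of a kind often used in parameterized reductions.

**Lemma 4** *Given $p$ tests that together involve every index, there is a binary system of width at most $k+3$ and norm at most $5p\,8^\ell$ with one variable for each test and allowed pair. Its solutions correspond to the tuples of words that pass all tests, and a variable equals 1 when its pair is the one that occurs.*

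*Proof.* Identify words with the integers $1,\dots,2^\ell$, and order the columns test by test. For each test, require its variables to sum to 1. The value of $\omega_i$ selected in a test is then a linear form in that test's variables, with coefficients between 1 and $2^\ell$. For each $i$, equate these forms for every two successive tests that involve $i$.

A column belonging to a test on $i,i'$ lies in the span of one row of the first kind, at most two rows for each of $i$ and $i'$, and at most one row for each other index. The width is therefore at most $k+3$. There are at most $p4^\ell$ columns, each contributing at most $1+4\cdot2^\ell$ to the norm. $\square$

The *complete system* $\mathcal C(k,\ell)$ has one test for each pair of indices, with all values allowed. Its norm is at most $3k^28^\ell$. The product of any two bits of $\omega=(\omega_1,\dots,\omega_k)$ is a linear function of the variables of one test. Its hull $Z(k,\ell)$ therefore maps linearly onto the correlation polytope $\operatorname{conv}\{\omega\omega^T:\omega\in\{0,1\}^{k\ell}\}$. Kaibel and Weltge [14] show that the correlation polytope on $N$ bits has extension complexity at least $1.5^N$. Hence

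$$\operatorname{xc}(Z(k,\ell))\ge2^{k\ell/2}.\tag{3}$$

## 6 Intersecting Systems

We now simulate a binary system of width $w$ with about $\log_2w$ constraints. The saving comes from identifying each track by a *subset* of the constraints.

### 6.1 A Face That Encodes a Binary System

**Lemma 5** *The hull of a binary system of width at most $w$ is realized by a system of $\lceil\log_2w\rceil+9$ constraints on $8\|A\|$ variables.*

*More precisely, each variable $i$ has a deadline $d_i$, and the colorings on the face are those in which every variable has color at most its deadline. For each column $j$ there is a variable $o_j$, with deadline $d=d_{o_j}$, such that the affine map is*

$$\xi_j=\frac{x_{o_j}-v_{d-1}}{v_d-v_{d-1}}.\tag{4}$$

*Proof.* We first restate the binary system in terms of three partitions. Let $T=2\|A\|$. List all occurrences of literals in column order, and give occurrence $s$ the two colors $\{2s-1,2s\}$, which we call a *step*. The steps of a column form an interval of colors, its *run*. Encode $\xi$ by the string $\beta\in\{0,1\}^T$ that equals $\xi_j$ on the odd colors of run $j$ and $1-\xi_j$ on its even colors.

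Define three partitions of $\{1,\dots,T\}$ into *blocks*, each with a *quota* and a *label*.

- $\mathcal B_1$ has two blocks for each row $e$. The first contains the odd color of the step of each literal $\xi_j$ in the row, and the even color of the step of each literal $1-\xi_j$. Its quota is $c_e$. The second contains the other colors of these steps and has quota $L_e-c_e$. The label records the track of $e$ and whether the block is first or second.

- $\mathcal B_2$ consists of the steps, all with quota 1 and the same label.

- $\mathcal B_3$ divides each run $\{a,\dots,a'\}$ into the inner blocks $\{a+1,a+2\},\dots,\{a'-2,a'-1\}$ and the outer block $\{a,a'\}$. All quotas are 1. The label records whether the block is inner or outer.

A string *meets* a quota if it has exactly that many ones in the block. The quotas of $\mathcal B_2$ and $\mathcal B_3$ say that the string alternates on each run, so that it encodes some $\xi$. Those of $\mathcal B_1$ then say that $A\xi=b$. Note also that if two blocks of one partition have the same label, one lies entirely before the other.

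We next build the all-different system. Take disjoint sets $R_1,R_2,R_3$ of *address constraints*, of sizes $\lceil\log_2w\rceil+1$, $0$, and $1$. Identify the labels of $\mathcal B_p$ with distinct subsets of $R_p$. There are seven further constraints $C,M_1,M_2,M_3,Y_1,Y_2,Y_3$, with subscripts read modulo 3. The $4T$ variables are as follows.

- Each $t\le T$ has a *clock variable* with deadline $t$. It belongs to $C$. For each $p$, it also belongs to those constraints of $R_p$ that are *not* in the label of the block of $\mathcal B_p$ containing $t$.

- Each block $K\in\mathcal B_p$ has $|K|$ variables with deadline $\max K$. They belong to $M_p$ and to the constraints in the label of $K$. As many of them as the quota of $K$ have *sign* 1 and belong to $Y_p$. The rest have sign 0 and belong to $Y_{p-1}$.

Each of $C,M_1,M_2,M_3$ has exactly $T$ variables. So does each constraint in $R_p$, because for every $K\in\mathcal B_p$ it contains either the variables of $K$ or the clock variables of the colors in $K$, and not both.

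Let $F_0$ be the face on which each initial segment of the clock variables, each $M_p$, and each address constraint is packed. Every coloring that meets the deadlines lies on $F_0$.

Consider any coloring on $F_0$. Color $t\le T$ is taken by clock variable $t$ and by exactly one variable of $M_p$. Each constraint in $R_p$ contains exactly one of these two variables. The variable of $M_p$ must therefore have the label of the block containing $t$.

It follows that if $K_1,K_2,\dots$ are the blocks of $\mathcal B_p$ with a given label, in increasing order, then their variables take exactly the colors in $K_1\cup K_2\cup\cdots$. Let $X_g$ be the set of variables of $K_1,\dots,K_g$. Then

$$\sum_{i\in X_g}x_i\ \ge\sum_{t\in K_1\cup\dots\cup K_g}v_t\tag{5}$$

is valid on $F_0$. Let $F$ be the face of $F_0$ on which all inequalities (5) are tight. A coloring on $F_0$ lies on $F$ exactly when the variables of every block take the colors of that block. By induction on $g$, this holds exactly when they meet their deadlines.

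For a coloring on $F$, let $\beta^p_t$ be the sign of the variable of $M_p$ with color $t$. The string $\beta^p$ meets the quotas of $\mathcal B_p$. Constraint $Y_p$ says that $\beta_t^p\le\beta_t^{p+1}$ for all $t$. The three strings are therefore equal, and they encode a solution $\xi$.

Conversely, take the string that encodes a solution. Give clock variable $t$ color $t$, and give the variables of each block the colors of that block so that their signs agree with the string. This satisfies all constraints and deadlines.

Finally, let $o_j$ be the variable of sign 0 that belongs to the first block $\{d-1,d\}$ of $\mathcal B_2$ in run $j$. It has color $d$ if $\xi_j=1$ and color $d-1$ otherwise, which proves (4). $\square$

### 6.2 Bounds on Formulation Size

**Theorem 6** *For $q\ge12$ and $n\ge8^q$, there is an intersecting system of $q$ constraints on $n$ variables such that, for every domain,*

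$$\operatorname{xc}(P)\ \ge\ n^{2^{q-15}}.$$

*In this range the worst-case extension complexity of $P$, and of $P^z$, is therefore $n^{\Theta(2^q)}$.*

*Proof.* Let $k=2^{q-10}$ and $\ell=\lfloor\frac19\log_2n\rfloor$, so that $\ell\ge\frac1{12}\log_2n$. Apply Lemma 5 to $\mathcal C(k,\ell)$ with $w=2^{q-9}\ge k+3$. The resulting system has $q$ constraints, and its number of variables is at most

$$24k^28^\ell\le\tfrac12\,4^qn^{1/3}\le n/2.$$

Add $2q+1$ variables to make the system intersecting, and then enough further variables to reach $n$. The system still realizes $Z(k,\ell)$, so (3) gives $\operatorname{xc}(P)\ge n^{k/24}\ge n^{2^{q-15}}$. Theorem 2 supplies the upper bound. $\square$

The result extends to a wider range of $q$ and to semidefinite formulations, whose size is the order of the matrix constraint. We use the following result of Pelleriti and Pokutta [20, Main Theorem 4]. There are constants $c>0$ and $D$ such that, for every sufficiently large $N$, some graph with $N$ vertices and maximum degree at most $D$ has a stable set polytope with linear and semidefinite extension complexity at least $e^{cN}$.

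**Corollary 7** *For sufficiently large $q$, all $n\ge2^q$, and every domain, the worst-case linear and semidefinite extension complexities of $P$ are both $(2n/2^q)^{\Theta(2^q)}$.*

*Proof.* Let $\rho=2n/2^q\ge2$. The bound of Theorem 2 increases with $h$ and is $\rho^{O(2^q)}$ at $h=2^q$.

For the lower bound, let $k=\lfloor\delta2^q\rfloor$ for a small constant $\delta>0$, and let $\ell=\lceil\frac14\log_2\rho\rceil$. Take the graph of [20] on $k\ell$ vertices, and regard the incidence vector of a vertex set as $k$ words. For each edge, use a test that forbids selecting both ends. Add at most $k$ trivial tests so that every index is involved.

Lemma 4 gives a binary system whose hull maps linearly onto the stable set polytope. Its norm is at most

$$5(D+1)k\ell\,8^\ell\le5(D+1)k\,16^\ell\le160(D+1)\delta n.$$

For small enough $\delta$, Lemma 5 realizes this hull with $q$ constraints and at most $n$ variables, and we add variables to reach $n$. Semidefinite extension complexity is also monotone under faces and affine images. Both complexities are thus at least $e^{ck\ell}=\rho^{\Omega(2^q)}$. $\square$

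## 7 Paths, Cycles, and Other Sparse Patterns

The clock variables of Section 6 belong to many constraints at once, which a sparse overlap graph does not allow. We replace them with signals that travel along a spanning tree.

### 7.1 Windows

Let the constraints be the nodes of a tree. At each node, partition the colors $1,\dots,T$ into intervals, called *windows*. A *link* is a variable that belongs to the two ends of a tree edge and is assigned one window at each end. A *placement* gives each link a color lying in both of its windows, so that links with a common node have different colors.

**Lemma 8** *Suppose no window is assigned more links than it has colors. Then one can add variables, each belonging to a single constraint, so that the placements are exactly the restrictions to the links of the colorings on one face. The face is defined by inequalities (2), and the system has at most $qT$ variables.*

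*Proof.* At each node, add variables and assign them to windows until every window has as many variables as colors. For each node and each $g$, require the variables of its first $g$ windows to be packed. These conditions say that every variable takes a color in its windows. Any placement extends to such a coloring by giving the added variables the unused colors of their windows. $\square$

### 7.2 A Face That Encodes a Binary System

**Lemma 9** *Let $A\xi=b$ be a feasible binary system of width at most $w$. Let $B$ be a connected graph with maximum degree at most $\Delta$, where $\Delta\ge2$, and with $q\ge10\Delta^4w$ nodes. Then the hull of the binary system is realized by an all-different system with overlap graph $B$ and at most $10q\|A\|+\Delta q$ variables.*

*Proof.* We may suppose there are exactly $w$ tracks, all nonempty. We construct links on a spanning tree of $B$ whose placements encode the solutions.

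*Counters.* Root the tree at a leaf $u_0$. Let $u_1$ be its child, and let $u_2$ be a child of $u_1$ with the largest subtree. Call an edge *eligible* if its upper end is a proper descendant of $u_2$ and its lower end has a child.

The subtree of $u_2$ has at least $(q-2)/\Delta$ nodes, of which at least $(q-2-\Delta)/\Delta^2$ have children. Discarding $u_2$ and its children leaves at least $6\Delta^2w$ lower ends of eligible edges. Select eligible edges greedily so that no two share a node or are joined by a tree edge. Each selection eliminates at most $2\Delta^2$ edges, so we obtain $2w+1$ edges $f_0,\dots,f_{2w}$. Call them *counters*, and number them in order of nondecreasing depth.

A *router* is any node other than $u_0$, $u_1$, and the ends of counters. The edge $u_1u_2$ has a router as an end, and so does every edge below $u_2$ that is not a counter.

*Checks.* As before, step $s$ consists of the colors $2s-1$ and $2s$. Each step carries a literal and belongs to one *check*. Each check has a *threshold* and is located at a counter. The checks are the following.

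- Each column $j$ has a check at $f_0$ with threshold 1. Its two steps carry $\xi_j$ and $1-\xi_j$.

- Each row $e$ in track $i$ has a check at $f_{2i-1}$ with threshold $c_e$. It has one step for each literal of the row, carrying that literal.

- The same row has a check at $f_{2i}$ with threshold $2(L_e-c_e)$. It has two steps for each literal of the row, both carrying its complement.

Order the steps by column, so that each column again has a run. Run $j$ begins with the step of the column check that carries $\xi_j$ and ends with the one that carries $1-\xi_j$. There are at most $5\|A\|$ steps, so $T\le10\|A\|$.

The *period* of a column check is its run. For each track, divide the columns into consecutive intervals, one for each row and containing its span. The runs in the interval of row $e$ form the period of both checks of $e$. Thus the periods at each counter partition $\{1,\dots,T\}$.

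*Windows and links.* The windows at both ends of a counter are the periods of its checks. The windows at a router are the steps, except as noted below. Node $u_1$ has a single window. For every two consecutive steps $s,s+1$ of one run, node $u_0$ has the window $\{2s,2s+1\}$, and we assign to it one link on $u_0u_1$. The other windows at $u_0$ are singletons.

Suppose the check of step $s$ is at counter $f$. The *route* of $s$ is the tree path from $u_1$ to the upper end of $f$. Put one link on each edge of the route that is not a counter, and assign it the windows that contain step $s$. It is confined to this step because one of its ends is a router. Let $\beta_s$ be 1 if the link on $u_1u_2$ takes color $2s$, and 0 if it takes $2s-1$. The links on $u_0u_1$ can be placed exactly when

$$\beta_s\le\beta_{s+1}\quad\text{for all consecutive steps of a run.}\tag{6}$$

Two successive links on a route either share a node, and so take different colors, or are separated by a counter. In the latter case the step *crosses* that counter, and it has a *fault* there if the two links take different colors. In the absence of faults, the color of the last link is a fixed one-to-one function of $\beta_s$.

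Step $s$ receives one more link, its *pin*, on an edge from the lower end of $f$ to a child. This child is a router that is not on the route. At the child, split step $s$ into two singleton windows, and use one of them to fix the color of the pin. At the lower end of $f$, assign the pin the period that contains $s$. Say that $s$ *succeeds* if its pin and the last link of its route have the same color. Choose the color of the pin so that a step without faults succeeds exactly when its literal is true at $\xi_j=\beta_s$.

Call a color *free* at a counter $f$ if none of the links introduced so far uses it at either end of $f$. A step contributes free colors at $f$ as follows.

- If its check is at $f$, it contributes one if it succeeds and none otherwise.
- If it crosses $f$, it contributes none if it has a fault at $f$ and one otherwise.
- In all other cases it contributes none if its route passes through the upper end of $f$, and two otherwise.

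Consider a check at $f$ with threshold $c$. Let $\sigma$ be the number of its steps that succeed, and let $\phi$ be the number of faults at $f$ during its period. The period contains $\kappa+\sigma-\phi$ free colors, where $\kappa\ge0$ does not depend on the placement. Put $\kappa+c$ links on $f$, with this period as their window at both ends. They can be placed exactly when

$$\sigma-\phi\ge c.\tag{7}$$

*Placements give solutions.* A route to $f_g$ crosses only counters of smaller index. The steps of a column check therefore have no faults. For such a check, (6) gives

$$\sigma=\beta_{\text{first}}+1-\beta_{\text{last}}\le1.$$

By (7), $\sigma=1$ and $\phi=0$. Thus $\beta_s$ has a constant value $\xi_j$ on each run $j$, and there are no faults at $f_0$.

Suppose inductively that there are no faults at $f_0,\dots,f_{2i-2}$. Let $e$ be a row of track $i$, and let $\lambda$ be the number of its true literals. Let $\phi_1$ and $\phi_2$ count the faults at $f_{2i-1}$ and $f_{2i}$ during its period. The first check of $e$ has exactly $\lambda$ successes. A step of the second check that carries a false literal can succeed only by having a fault at $f_{2i-1}$. So (7) implies

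$$\lambda-\phi_1\ge c_e,\qquad 2(L_e-\lambda)+\phi_1-\phi_2\ge2(L_e-c_e).$$

Adding twice the first inequality to the second gives $\phi_1+\phi_2\le0$. Hence $\phi_1=\phi_2=0$ and $\lambda=c_e$. Since the periods cover all colors, there are no faults at these two counters. By induction, $A\xi=b$.

*Solutions give placements.* Given a solution $\xi$, set $\beta_s=\xi_j$ on run $j$ and color every route without faults. Then (6) and (7) hold, and the remaining links can be placed.

Because a placement exists, no window is overfull, and Lemma 8 applies. On the resulting face, $\xi_j$ is an affine function of the link on $u_1u_2$ in the first step of run $j$. The system therefore realizes the hull. Adding one variable to both ends of each edge of $B$ makes the overlap graph equal to $B$. $\square$

### 7.3 Bounds on Formulation Size

**Theorem 10** *Let $B$ be any connected graph with maximum degree at most $\Delta$, where $\Delta\ge2$, and with $q\ge60\Delta^4$ nodes. For each $n\ge q^4$, there is a system on $n$ variables with overlap graph $B$ such that, for every domain,*

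$$\operatorname{xc}(P)\ \ge\ n^{q/(1000\Delta^4)}.$$

*For fixed $\Delta$ and in this range, the worst case over systems with overlap graph $B$ is therefore $n^{\Theta(q)}$.*

*Proof.* Let $k=\lfloor q/(20\Delta^4)\rfloor\ge3$ and $\ell=\lfloor\frac1{12}\log_2n\rfloor\ge\frac1{16}\log_2n$. Since $k+3\le2k$, Lemma 9 applies to $\mathcal C(k,\ell)$. The number of variables is at most

$$30qk^28^\ell+\Delta q\le q^3n^{1/4}\le n.$$

Add variables to a single constraint to reach $n$. Then (3) gives $\operatorname{xc}(P)\ge n^{k/32}$, and $k\ge3q/(80\Delta^4)$. Theorem 2 supplies the upper bound. $\square$

The path $x$-cuts of [3] are implied by the continuous relaxation of the 0-1 model. Theorem 10 shows that this is not true of all finite-domain cuts for paths. No relaxation of polynomial size implies all of them.

### 7.4 Optimization

**Corollary 11** *With the standard domain and polynomially bounded nonnegative integer coefficients, minimizing $ax$ over $P$ is NP-hard, and W[1]-hard with parameter $q$, even when the overlap graph is a path. For general systems it cannot be done in time $f(q)\,n^{o(2^q)}$, for any computable $f$, unless the Exponential Time Hypothesis fails.*

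*Proof.* Let $H$ be a graph with $N$ vertices and at least one edge. Encode its vertices as words of $\lceil\log_2N\rceil$ bits. For each pair among $k$ indices, use a test that requires adjacent vertices. Lemma 4 gives a binary system of polynomial norm and width at most $k+3$ that is feasible exactly when $H$ has a clique of size $k$. The clique problem is NP-hard and W[1]-hard [7].

Carry out the construction of Lemma 9 on a path with $160(k+3)$ nodes. If a window is overfull, there is no clique. Otherwise, sum the inequalities (2) that define the face to obtain $ax\ge\beta$. The minimum of $ax$ equals $\beta$ exactly when there is a clique.

For the last claim, use Lemma 5, which gives $2^q=O(k)$. Let $\sigma_0(x)$ be the total slack in the inequalities defining $F_0$, and $\sigma_1(x)$ the total slack in (5). On colorings both are integers, with $\sigma_0\ge0$ and $|\sigma_1|\le n^3$. So $(n^3+1)\sigma_0+\sigma_1$ is nonnegative and vanishes exactly on $F$. The supposed algorithm would then decide the clique problem in time $f'(k)N^{o(k)}$, which contradicts the hypothesis [6]. $\square$

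The graph to be colored in a path system is a proper interval graph, and it has fewer than $2q$ types. Weighted sum coloring is therefore strongly NP-hard on proper interval graphs, and the fixed-parameter algorithms of [10] do not extend to vertex weights unless FPT = W[1].

## 8 The Choice of Domain Values

The bounds so far are the same for all domains. This changes when we ask only for approximate cuts. Call a polyhedron $R\supseteq P$ an *$\epsilon$-relaxation* if

$$\min_{x\in R}ax\ \ge\ \frac1{1+\epsilon}\min_{x\in P}ax\qquad\text{for all }a\ge0.$$

The $x$-cuts derived in [3] all have nonnegative coefficients, as do the inequalities that define our faces in Sections 6 and 7.

### 8.1 Equally Spaced Values

**Theorem 12** *For the standard domain and $0<\epsilon\le1$, every system with $h$ types has an $\epsilon$-relaxation $R$ with*

$$\operatorname{xc}(R)\le O(n\log n)+(2h/\epsilon)^{O(h)}\log n.$$

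*Proof.* We coarsen the network of Theorem 2. Let $\eta=\epsilon/3$, $t_0=0$, and

$$\lambda_j=1+\lfloor\eta t_{j-1}\rfloor,\qquad t_j=t_{j-1}+\lambda_j.$$

Stop at the first $J$ with $t_J\ge n$, so that $J=O(\eta^{-1}\log n)$. Let $g_j$ be the largest of $1,2,4,\dots$ with $h(g_j-1)\le\eta(\lambda_j-1)$. Each $g_j$ divides the next. Also $g_j\ge\eta\lambda_j/(2h)$ and $t_j\le2\lambda_j/\eta$, so $t_j/g_j\le4h/\eta^2$.

Layer 0 of the network contains the zero vector. Layer $j$ contains the vectors in $\{0,g_j,2g_j,\dots\}^h$ with all entries less than $t_j+g_j$. In layer $J$, keep only vectors that dominate $(n_1,\dots,n_h)$. Draw an arc from $N$ in layer $j-1$ to $N'\ge N$ in layer $j$ if $N'-N$ is dominated by a sum of $\lambda_j+h(g_j-1)$ incidence vectors of compatible sets. There are at most $J(2+4h/\eta^2)^{2h}$ arcs.

A path $N^0,\dots,N^J$ defines a sorted vector $s$, in which variable number $i$ of type $\tau$ has value $t_{j-1}$ when $N^{j-1}_\tau<i\le N^j_\tau$. This vector is linear in the arc incidence vector of the path. Let $S$ be the set of all such vectors, and let $R=\Pi(S)+\mathbb R^n_+$. Lemma 1 gives the size bound.

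To see that $P\subseteq R$, take a sorted coloring $x$. Let $N^j_\tau$ be the number of variables of type $\tau$ with value less than $t_j$, rounded up to a multiple of $g_j$. These vectors are nondecreasing in $j$, by divisibility. The difference $N^j-N^{j-1}$ is covered by the $\lambda_j$ color classes with values in $[t_{j-1},t_j)$, together with $g_j-1$ singletons of each type. The vectors therefore form a path, and its vector $s$ satisfies $s\le x$. Thus $x\in R$, and $P\subseteq R$ by symmetry and convexity.

Conversely, take any path, with vector $s$. Give the values $0,1,2,\dots$ to the compatible sets of its successive arcs, and use each arc's sets to color the variables assigned on that arc. A variable with $s_i=t_{j-1}$ receives a value of at most

$$t_j+\eta(t_j-j)-1\le(1+\eta)(t_j-1)\le(1+\eta)^2t_{j-1}\le(1+\epsilon)s_i.$$

Closing the gaps left by unused values brings all values into the domain and increases none. So $(1+\epsilon)s$ dominates a point of $P$. By symmetry and convexity the same holds with $s$ replaced by any point of $R$, which proves the theorem. $\square$

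The valid constraint $z\mathbf 1-x\in R$ supplies, to the same accuracy, every $z$-cut obtained from a cut with $a\ge0$ by the reflection in [3, Theorem 5].

### 8.2 Rapidly Growing Values

We use two known facts. First, the matrix of slacks of any valid inequalities for a polyhedron $Q$, evaluated at any points of $Q$, has nonnegative rank at most $\operatorname{xc}(Q)+1$ [4, 23]. Second, suppose a nonnegative matrix indexed by $\alpha,\omega\in\{0,1\}^N$ has entry 2 whenever $\alpha\cdot\omega=0$ and entry 1 whenever $\alpha\cdot\omega=1$. Then its nonnegative rank is $2^{\Omega(N)}$ [4].

**Theorem 13** *Let $q$ be sufficiently large, let $n\ge8^q$, and let the domain be $v_t=n^{3t}$. Every $2^{-q}$-relaxation $R$ of the system in Theorem 6 has $\operatorname{xc}(R)\ge n^{\Omega(2^q)}$.*

*Proof.* Let $k$ and $\ell$ be as in Theorem 6. Fix $\alpha\in\{0,1\}^{k\ell}$, divided into words $\alpha_1,\dots,\alpha_k$. Write $\chi_i=1$ if $\alpha_i\cdot\omega_i>0$, and $\chi_i=0$ otherwise. Give the variable $\xi_j$ of $\mathcal C(k,\ell)$ that selects the pair $(\omega_i,\omega_{i'})$ the weight

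$$\mu_j=2\chi_i\chi_{i'}+\frac{2-\chi_i-\chi_{i'}}{k-1}\in[0,2].$$

The solution $\xi$ that corresponds to $\omega$ then satisfies

$$\mu\xi=\Big(\sum_i\chi_i-1\Big)^2+k-1.\tag{8}$$

Let $M=n^3$. For each variable that has a deadline in Lemma 5, let $\hat x_i=x_i/v_{d_i}$. The map (4) becomes $\hat x_{o_j}=1/M+(1-1/M)\xi_j$. We claim that

$$\sum_j\mu_j\hat x_{o_j}+\frac kM\sum_i\hat x_i\ \ge\ k-1\tag{9}$$

is valid for $P$. If a coloring misses a deadline, some $\hat x_i\ge M$, and the second term is at least $k$. Otherwise the coloring encodes a solution $\xi$ with $\hat x_{o_j}\ge\xi_j$, and (8) applies.

Intersect $R$ with the inequalities $\hat x_i\le1$, and let $Q$ be the image under (4). Then $Q$ does not depend on $\alpha$, it contains $Z(k,\ell)$, and $\operatorname{xc}(Q)\le\operatorname{xc}(R)+n$. Since $R$ implies (9) to within a factor $1+2^{-q}$, every $\xi\in Q$ satisfies

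$$\Big(1-\frac1M\Big)\mu\xi\ \ge\ k-1-k2^{-q}-\frac{(k+2)n}{M}\ \ge\ k-2.$$

Hence $\mu\xi\ge k-2$ is valid for $Q$. By (8), its slack at the solution for $\omega$ is 2 when $\alpha\cdot\omega=0$ and 1 when $\alpha\cdot\omega=1$. The two facts above give

$$\operatorname{xc}(R)+n+1\ge2^{\Omega(k\ell)}=n^{\Omega(2^q)}.$$

The term $n+1$ can be absorbed when $q$ is large. $\square$

## 9 Conclusion

In the ranges covered by Theorems 6 and 10, the worst-case size of a complete finite-domain formulation is $n$ raised to a power proportional to the number of possible variable types. This holds both for unrestricted systems and for every connected overlap pattern of bounded degree. A formulation that keeps one count for each type is therefore optimal up to a constant factor in the exponent.

The results confirm that the finite-domain model can be far more economical than the 0-1 model, with an exponential advantage already for two constraints. They also show that no polynomial-size formulation captures all cuts even for paths or cycles. When approximate cuts suffice and there are few constraints, equally spaced values permit a formulation of nearly linear size, which gives a polyhedral reason to prefer them.

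We have not optimized the constants, and the exact exponent for three constraints remains open. It would also be useful to determine the exponent for particular overlap graphs of unbounded degree, and to learn whether the bound in Theorem 12 can be made polynomial in $h$ for sparse patterns.
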